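# Optimal visit schedules for functional linear models with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Summary.** Precision in a functional linear model depends on which subjects are seen at which times. We determine how much can be gained by choosing this schedule, when the covariates are time invariant and a subject's visits are fixed before that subject is observed. On a finite grid, with any positive definite error covariance $\Gamma$ and $N$ measurements, the least large-sample total variance is $\{\operatorname{tr}(\Gamma^{1/2})\}^2/N$ times a covariate factor. An explicit mixture of determinantal point processes attains it. If the number of subjects is also limited, a related mixture is at least 70% efficient. We then consider a Sobolev coefficient function and Gaussian trajectories that are observed without measurement error and have a continuous stationary, or sufficiently smooth, covariance. The minimax risk over all schedules has the same limiting constant, so root-$N$ estimation is possible exactly when the square roots of the covariance eigenvalues are summable. For Ornstein–Uhlenbeck trajectories the risk is of order $\log^2(N)/N$, and its constant is found. Rates with measurement error are obtained for polynomially decaying spectra. An example shows that giving all subjects equally many visits can cost a power of $N$.

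*Keywords*: Determinantal point processes; Functional linear models; Longitudinal data analysis; Minimax lower bounds; Optimal design

## 1. Introduction

The investigator in a longitudinal study can often decide when each subject is measured, or which stored specimens are assayed. Suppose that subject $i$ is measured at the times in a finite set $S_i\subset[0,1]$, and that

$$Y_i(t)=\mathbf X_i^{\mathrm T}\beta(t)+\epsilon_i(t),\qquad \epsilon_i(t)=v_i(t)+e_i(t),\qquad t\in S_i. \tag{1.1}$$

Here $\mathbf X_i$ is a vector of $d$ covariates, $v_i$ is a random trajectory with covariance function $\gamma$, and $e_i$ is measurement error with variance $\sigma^2\geqslant0$. The target is one coefficient function $\beta_r$. We write $\omega$ for the $r$th diagonal entry of $\Omega^{-1}$, where $\Omega=E(\mathbf X_i\mathbf X_i^{\mathrm T})$.

Fan and Zhang (2000) estimated $\beta_r$ by computing a least squares estimate at each time and then smoothing. The variance of their estimator depends on how many subjects are shared by each pair of times. They studied two extremes: almost no overlap (their theorem 2) and almost complete overlap (their theorem 3). From the first they concluded that careful sampling can make within-subject correlation negligible. With $N$ measurements and $s$ derivatives, the squared error is then of order $N^{-2s/(2s+1)}$, as for independent data. We ask how far their results can be improved when both the overlap and the estimator are chosen in the best possible way.

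Minimax theory for longitudinal data usually takes the schedule as given. Cai and Yuan (2011) obtained the rates $n^{-1}+m^{-2s}$ and $n^{-1}+(nm)^{-2s/(2s+1)}$ for $n$ subjects with $m$ noisy measurements each, at common and at independent times respectively. See also Zhang and Wang (2016). Ji and Müller (2017) optimized a common set of times for predicting trajectories and responses.

On a finite grid the choice of overlap is an old problem. Jessen (1942) solved it for two occasions, and Patterson (1950) and Nijman *et al.* (1991) treated rotation schemes under particular covariance structures. General covariances have been handled by numerical optimization over patterns of observation, for incomplete multivariate samples (Hocking and Smith, 1972) and in simulation (Schaden and Ullmann, 2020; Croci *et al.*, 2023). Hooper and Girling (2026) studied a related problem for stepped wedge trials. We know of no earlier closed form for an arbitrary covariance matrix.

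The idea of observing many curves coarsely and a few finely is that of multilevel Monte Carlo integration (Heinrich and Sindambiwe, 1999). That theory gives worst-case rates over classes of integrands, with regimes like those of theorem 4 below. Our main bounds hold for each individual covariance and have exact constants.

The approach is as follows. If principal component scores could be measured directly, Neyman allocation would sample each in proportion to its standard deviation. We show that ordinary visits can reproduce exactly the information matrix of this ideal experiment. The proof combines an integral representation of fractional powers with an identity for determinantal sampling, which Mutný *et al.* (2020) used in the analysis of randomized Newton methods.

Section 2 solves the problem on a grid, and Section 3 turns the solution into an estimator of $\beta_r$. Section 4 works out two covariance models. Minimax results are stated in Section 5, and Appendix A contains the conditions and proofs.

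## 2. Schedules for the raw estimates

Fix times $t_1,\ldots,t_T$. Let $\Gamma$ be the covariance matrix of the errors at these times, with eigenvalues $\lambda_1\geqslant\ldots\geqslant\lambda_T>0$. For $S\subset\{1,\ldots,T\}$, let $\Gamma_S$ be the principal submatrix and let $Q_S$ be $\Gamma_S^{-1}$ padded with zeros to size $T\times T$. Put $Q_\emptyset=0$.

A design $\xi$ assigns $\xi_S\geqslant0$ subjects to each non-empty pattern $S$. As usual in optimal design, these numbers need not be integers. Define

$$n(\xi)=\sum_S\xi_S,\qquad N(\xi)=\sum_S|S|\,\xi_S,\qquad M(\xi)=\sum_S\xi_SQ_S,\qquad V(\xi)=M(\xi)^{-1}.$$

When patterns are assigned independently of the covariates, the generalized least squares estimate of $(\beta_r(t_1),\ldots,\beta_r(t_T))$ has large-sample covariance matrix $\omega V(\xi)$. All criteria are taken to be infinite if $M(\xi)$ is singular.

### 2.1. *A budget for measurements*

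For $u>0$, the determinantal distribution on patterns is

$$P_u(S)=\frac{\det(\Gamma_S/u)}{\det(I+\Gamma/u)}, \tag{2.1}$$

where the empty determinant is 1. It can be sampled in $O(T^3)$ operations (Kulesza and Taskar, 2012). The following theorem covers the criteria $\operatorname{tr}(V^p)$ of Kiefer (1974).

*Theorem 1.* Let $\Gamma$ be positive definite, $0<p<\infty$ and $\alpha=p/(p+1)$. Then

$$\min_{N(\xi)\leqslant N}\operatorname{tr}\{V(\xi)^p\}=\frac{\{\operatorname{tr}(\Gamma^\alpha)\}^{p+1}}{N^p}. \tag{2.2}$$

The minimum is attained by

$$\xi_S=\frac{N\sin(\pi\alpha)}{\pi\operatorname{tr}(\Gamma^\alpha)}\int_0^\infty P_u(S)\,u^{\alpha-1}\,\mathrm du,\qquad S\neq\emptyset, \tag{2.3}$$

for which $V(\xi)=N^{-1}\operatorname{tr}(\Gamma^\alpha)\,\Gamma^{1-\alpha}$. The minimum is unchanged if any linear combination of a subject's $T$ responses may be observed for the cost of one measurement.

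In particular, the least total variance is

$$\omega\{\operatorname{tr}(\Gamma^{1/2})\}^2/N. \tag{2.4}$$

For comparison, the ordinary least squares estimate from $n_j$ subjects at time $t_j$ has large-sample variance $\omega\Gamma_{jj}/n_j$, whatever the overlap. Its least total variance is therefore

$$\omega\Big(\sum_j\Gamma_{jj}^{1/2}\Big)^2\Big/N. \tag{2.5}$$

The two extremes of overlap are the end points of family (2.3). As $p\to\infty$ the design tends to one with a single visit per subject, and as $p\to0$ it tends to complete observation. The design for total variance lies between them, at $\alpha=\frac12$.

### 2.2. *Budgets for measurements and subjects*

Let $Z$ be a standard Cauchy variable and let $a>0$. The *Cauchy schedule* with parameters $(\Gamma,a)$ draws $Z$ afresh for each subject and then draws the pattern from distribution (2.1) with $u=a^2Z^2$. A subject whose pattern is empty is not recruited. With $n$ candidates, the corresponding design is $\xi_S=nE\{P_{a^2Z^2}(S)\}$.

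*Theorem 2.* Let $\Gamma$ be positive definite and $0<N<nT$. Every design with $n(\xi)\leqslant n$ and $N(\xi)\leqslant N$ satisfies

$$\operatorname{tr}\{V(\xi)\}\geqslant B:=\min\Big\{\sum_j\lambda_j/h_j:\ 0<h_j\leqslant n,\ \sum_jh_j\leqslant N\Big\}.$$

Let $a$ solve $\sum_j\lambda_j^{1/2}/(\lambda_j^{1/2}+a)=N/n$. Then the Cauchy design meets both budgets, has $V(\xi)=(\Gamma+a\Gamma^{1/2})/n$, and satisfies

$$\operatorname{tr}\{V(\xi)\}\leqslant\min\left[\frac{B}{0.7},\ \frac{\operatorname{tr}(\Gamma)}n+\frac{\{\operatorname{tr}(\Gamma^{1/2})\}^2}N\right].$$

We do not determine the exact optimum under both budgets.

## 3. Estimating the coefficient functions

We now allow visits anywhere in $[0,1]$. For an integer $s\geqslant1$, put $\|g\|_{(s)}^2=\|g\|^2+\|g^{(s)}\|^2$, where $\|\cdot\|$ is the $L^2$-norm. Assume that $\|\beta_r\|_{(s)}\leqslant L$. The other coefficient functions are unrestricted.

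Choose a grid size $J$ and a tolerance $\eta\in(0,\frac18)$. Let $t_j=(j-U)/J$, $j=1,\ldots,J$, with $U$ uniform on $(0,1)$. Let $\Gamma_J$ be the covariance matrix of $J^{-1/2}(\epsilon(t_1),\ldots,\epsilon(t_J))$ given $U$.

If the covariance is known, set $\tilde\Gamma=\Gamma_J$. Otherwise observe a pilot sample of $\lfloor N^{1/2}\rfloor$ subjects on the whole grid, and let $\tilde\Gamma$ be $(1+\eta)/J$ times their residual covariance matrix. Define

$$G=\tilde\Gamma+\delta^2I,\qquad\delta=\frac{\eta\{1+\operatorname{tr}(\tilde\Gamma^{1/2})\}}J,\qquad a=\frac{n'\operatorname{tr}(G^{1/2})}{N'}, \tag{3.1}$$

where $n'=\lfloor(1-\eta)n\rfloor$ and $N'=(1-2\eta)N$. Draw patterns for $n'$ further subjects from the Cauchy schedule with parameters $(G,a)$.

Estimation keeps the two-step form. The first step computes raw estimates $b_r(t_j)$ from these subjects by generalized least squares, with working covariance proportional to $G$ and all $dJ$ coefficients free. The second step groups the cells $((j-1)/J,j/J]$ into blocks of between $k_\eta$ and $2k_\eta$ consecutive cells, and fits a polynomial of degree $s-1$ to the raw estimates in each block by least squares. The constant $k_\eta$ depends only on $s$ and $\eta$.

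The fitted curve is truncated to $[-L',L']$, where $L'=\sup\{\sup_t|g(t)|:\|g\|_{(s)}\leqslant L\}<\infty$. If the patterns drawn contain more than $(1-\eta)N$ visits, they are not used and the estimate is 0. It is also 0 if the normal equations are singular.

## 4. Applications to two covariance models

### 4.1. *Two occasions*

Let $T=2$, with unit variances, correlation $c$ and $\omega=1$. Expression (2.4) equals $2\{1+(1-c^2)^{1/2}\}/N$. This is twice the classical variance for one occasion under optimal partial matching (Jessen, 1942). Theorem 1 thus extends that formula to every number of occasions and every covariance matrix.

### 4.2. *Exponential covariance*

Both simulation models of Fan and Zhang (2000) have $\sigma=0$ and the Ornstein–Uhlenbeck covariance

$$\gamma(t,t')=\tau^2\exp(-\kappa|t-t'|),\qquad\tau,\kappa>0. \tag{4.1}$$

Take $T$ times with spacing $\Delta$ and put $c=\exp(-\kappa\Delta)$. The matrix $\tau^2(1-c^2)\Gamma^{-1}$ is tridiagonal, with diagonal $(1,1+c^2,\ldots,1+c^2,1)$ and off-diagonal entries $-c$. It therefore dominates $c$ times the Laplacian of a path, whose eigenvalues are $4\sin^2\{\pi l/(2T)\}$, $l=0,\ldots,T-1$. Using also $\lambda_1\leqslant T\tau^2$, we obtain

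$$\operatorname{tr}(\Gamma^{1/2})\leqslant\tau T^{1/2}+\tau\left\{\frac{\sinh(\kappa\Delta)}2\right\}^{1/2}\sum_{l=1}^{T-1}\frac1{\sin\{\pi l/(2T)\}}. \tag{4.2}$$

On a regular grid in $[0,1]$, the ratio of expression (2.5) to expression (2.4) is thus at least of order $T/\log^2T$. Their second model has $T=45$ and $\kappa=0.5$, and there inequality (4.2) shows that the ratio exceeds 7.

## 5. Asymptotic results

A *scheme* admits subjects one at a time. It may choose $S_i$ by using external randomization and all the data on earlier subjects, but it does so before seeing $\mathbf X_i$ or any response of subject $i$. Let

$$R(n,N)=\inf\ \sup_{\beta:\,\|\beta_r\|_{(s)}\leqslant L}E\|\hat\beta_r-\beta_r\|^2.$$

The infimum is over all estimators and all schemes that use at most $n$ subjects and at most $N$ measurements. Write $R(N)=R(N,N)$ for the risk when only measurements are limited.

From now on, $\lambda_1\geqslant\lambda_2\geqslant\ldots$ denote the eigenvalues of the integral operator with kernel $\gamma$, and

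$$\rho=\sum_l\lambda_l^{1/2}\in[0,\infty].$$

*Theorem 3.* Suppose that conditions (a)–(d) in Appendix A hold and that $\sigma=0$. Then

$$\lim_{N\to\infty}N\,R(N)=\omega\rho^2. \tag{5.1}$$

For every fixed $k>0$,

$$\omega\max\Big(\sum_l\lambda_l,\ \frac{\rho^2}k\Big)\leqslant\liminf_{n\to\infty}nR(n,kn)\leqslant\limsup_{n\to\infty}nR(n,kn)\leqslant\omega\Big(\sum_l\lambda_l+\frac{\rho^2}k\Big). \tag{5.2}$$

If $s\geqslant2$, the upper bounds in expressions (5.1) and (5.2) are attained by procedures that do not depend on $\gamma$.

Thus, under these conditions, a bounded average number of visits gives the parametric rate if and only if $\rho<\infty$. Condition (d) is used only for the lower bounds, and it holds for every continuous stationary covariance. Smooth covariances, of the kind that Fan and Zhang (2000) assumed, always have finite $\rho$.

*Corollary 1.* Suppose that conditions (a)–(c) hold with $\sigma=0$, and that $\partial^s\gamma/\partial t^s$ and $\partial^2\gamma/\partial t\,\partial t'$ exist and are continuous. Then $\rho<\infty$ and $N\,R(N)\to\omega\rho^2$.

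We next allow rough trajectories and measurement error. For $H>0$ put

$$r_H(N)=\begin{cases}N^{-2s/(2s+1-2H)},&H<\frac12,\\ N^{-1}\log^2N,&H=\frac12,\\ N^{-1},&H>\frac12.\end{cases}$$

*Theorem 4.* Suppose that conditions (a)–(c) hold, and that $v$ is stationary with a spectral density bounded above and below by positive multiples of $(1+|x|)^{-1-2H}$. Fix $\sigma_0<\infty$. As $n\to\infty$, uniformly over $N\geqslant n$ and $0\leqslant\sigma\leqslant\sigma_0$,

$$R(n,N)\asymp n^{-1}+r_H(N)+(\sigma^2/N)^{2s/(2s+1)}. \tag{5.3}$$

For covariance (4.1) with $\sigma=0$,

$$R(N)=\frac{\omega\tau^2\kappa}{2\pi^2s^2}\,\frac{\log^2N}N\,\{1+o(1)\}. \tag{5.4}$$

For fixed $\sigma>0$, therefore, no schedule improves the rate $N^{-2s/(2s+1)}$. For covariance (4.1) without measurement error, an average of order $\log^2n$ visits per subject is necessary and sufficient for risk $O(1/n)$.

The schedules of Section 2 give different subjects very different numbers of visits. This cannot be avoided in general. Call a scheme *balanced* if all recruited subjects have the same non-random number of visits. That number may depend on $N$, and the times may differ between subjects.

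*Theorem 5.* There is a continuous covariance $\gamma$ with the following property. Under conditions (a)–(c) with $\sigma=0$, we have $R(N)\asymp N^{-1}$, but every estimator based on a balanced scheme with at most $N$ measurements has maximum risk at least $cN^{-8s/(8s+1)}$, for some $c>0$ and all large $N$.

## Appendix A

### A.1. Preliminaries

The results of Section 5 use the following conditions.

(a) The $\mathbf X_i$ are bounded, independent and identically distributed, and independent of the errors. The matrix $\Omega$ is positive definite.

(b) The $v_i$ are independent centred Gaussian processes with continuous covariance $\gamma$ on $[0,1]^2$. The measurement errors are independent $N(0,\sigma^2)$ variables, independent of the $v_i$.

(c) The integer $s\geqslant1$ and the radius $L>0$ are fixed.

(d) Let $\mathcal H$ be the reproducing kernel Hilbert space of $\gamma$. Its elements with $\|g\|_{(s)}<\infty$ are dense in $\mathcal H$.

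Condition (d) holds if all eigenfunctions with positive eigenvalue have finite $\|\cdot\|_{(s)}$-norm, since they span a dense subspace of $\mathcal H$. It also holds under stationarity. In that case $\mathcal H$ consists of the functions $\int\exp(\mathrm itx)h(x)F(\mathrm dx)$ with $h\in L^2(F)$, where $F$ is the spectral measure, and compactly supported $h$ give smooth functions.

For vectors $f_l$ in a Hilbert space, the triangle inequality for the nuclear norm, applied to the operator with columns $f_l$, gives

$$\operatorname{tr}\Big\{\Big(\sum_lf_l\otimes f_l\Big)^{1/2}\Big\}\leqslant\sum_l\|f_l\|. \tag{A.1}$$

It follows that $A\mapsto\operatorname{tr}(A^{1/2})$ is subadditive on positive semidefinite operators. It also follows that $\operatorname{tr}(A^{1/2})\leqslant\sum_l\langle Ax_l,x_l\rangle^{1/2}$ for every orthonormal basis $(x_l)$.

The first lemma is the identity of Mutný *et al.* (2020), whose short proof we include.

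*Lemma 1.* For positive definite $\Gamma$ and $u>0$, $\sum_SP_u(S)Q_S=(\Gamma+uI)^{-1}$.

*Proof.* Differentiate the expansion $\det(I+A)=\sum_S\det(A_S)$ with respect to the entries of $A$. This gives $\det(I+A)(I+A)^{-1}=\sum_S\det(A_S)A_S^{-1}$, with the inverses padded by zeros. Now take $A=\Gamma/u$. ∎

For a function $g$ and a finite set $S$, let

$$\iota(g,S)=\sup_c\frac{\{\sum_{t\in S}c_tg(t)\}^2}{\operatorname{var}\{\sum_{t\in S}c_t\epsilon(t)\}},$$

with $0/0=0$. This is the Fisher information about $\theta$ when $\theta g+\epsilon$ is observed on $S$.

Let $\Pi_S$ be the projection in $\mathcal H$ onto the span of $\gamma(t,\cdot)$, $t\in S$. The reproducing property gives $\iota(g,S)\leqslant\|\Pi_Sg\|_{\mathcal H}^2$ for $g\in\mathcal H$. Suppose that

$$\Big\|\sum_l\theta_lg_l\Big\|_{\mathcal H}\leqslant|\theta|\quad\text{for all }\theta. \tag{A.2}$$

Then $\theta\mapsto\Pi_S\sum_l\theta_lg_l$ is a contraction of rank at most $|S|$. Hence $\iota(g_l,S)\leqslant1$ and $\sum_l\iota(g_l,S)\leqslant|S|$.

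*Lemma 2.* Assume conditions (a)–(c). Let $g_1,\ldots,g_K$ be non-zero and orthogonal in $L^2$, with $\|\sum_l\theta_lg_l\|_{(s)}\leqslant A|\theta|$ for all $\theta$. Put $D=\omega\pi^2KA^2/L^2$. Consider any estimator and any scheme with budgets $n$ and $N$.

(i) If $\sum_l\iota(g_l,S)\leqslant|S|$ for all sets that the scheme can use, the maximum risk is at least $\omega(\sum_l\|g_l\|)^2/(N+KD)$.

(ii) If $\iota(g_l,S)\leqslant1$ for all $l$ and $S$, the maximum risk is at least $\omega\sum_l\|g_l\|^2/(n+D)$.

*Proof.* Let $z$ be the $r$th column of $\Omega^{-1}$ divided by $\omega$, so that $z_r=1$ and $E\{(\mathbf X_i^{\mathrm T}z)^2\}=1/\omega$. Take $\beta=z\sum_l\theta_lg_l$. Give the $\theta_l$ independent densities $w^{-1}\cos^2\{\pi\theta_l/(2w)\}$ on $[-w,w]$, where $w=L/(AK^{1/2})$. This prior is supported in the parameter space, and each coordinate has prior information $\pi^2/w^2=D/\omega$.

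The rule for choosing $S_i$ does not involve $\theta$. The likelihood ratio with respect to $\theta=0$ is thus a product of Gaussian shift likelihood ratios with bounded information, and the scores of successive subjects are martingale differences. Because $\mathbf X_i$ is independent of $S_i$, the information about $\theta_l$, averaged over the prior, is $h_l/\omega$, where $h_l=E\{\sum_i\iota(g_l,S_i)\}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the average information and the prior information. We apply it to $\hat\theta_l=\langle\hat\beta_r,g_l\rangle/\|g_l\|^2$ and use Bessel's inequality to get

$$E\|\hat\beta_r-\beta_r\|^2\geqslant\sum_l\frac{\omega\|g_l\|^2}{h_l+D}.$$

In case (i) we have $\sum_lh_l\leqslant N$, and the Cauchy–Schwarz inequality gives the result. In case (ii) we have $h_l\leqslant n$. ∎

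Fix a non-zero smooth function $\psi$ supported in $(0,1)$, with $0\leqslant\psi\leqslant1$. Put $\psi_{K,l}(t)=\psi(Kt-l+1)$ for $l=1,\ldots,K$. For $g_l=b\psi_{K,l}$ we have $\|g_l\|\asymp bK^{-1/2}$ and may take $A\asymp bK^{s-1/2}$. Whenever these functions satisfy the hypothesis of lemma 2(i), the maximum risk is therefore at least

$$\frac{c\,b^2K}{N+b^2K^{2s+1}}, \tag{A.3}$$

where $c>0$ does not depend on $b$, $K$ or $N$.

*Lemma 3.* Assume conditions (a)–(c) and fix $\eta$. Let $N\to\infty$ with $n\geqslant N^{1/2}$, $J\to\infty$ and $J\leqslant N^{2/3}$. For all large $N$, the procedure of Section 3 with known covariance meets both budgets and has maximum risk at most

$$(1+C\eta)\,\omega\,E\left[\frac{\operatorname{tr}(\Gamma_J)+\eta}n+\frac{\{\operatorname{tr}(\Gamma_J^{1/2})+\eta\}^2}N\right]+C_\eta J^{-2s}+N^{-2}. \tag{A.4}$$

If $J=o(N^{1/2})$ and $n/N^{1/2}\to\infty$, the same holds for the version with a pilot sample. The constant $C$ is absolute. Neither $C_\eta$ nor the threshold on $N$ depends on $\gamma$ or $\sigma$.

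*Proof.* We condition on $U$ and first exclude three rare events.

*The pilot sample.* It uses at most $\eta n$ subjects and $\eta N$ measurements for large $N$. Given its covariates, its residual cross-product matrix is Wishart with $\nu\geqslant\lfloor N^{1/2}\rfloor-d$ degrees of freedom. The singular values of a $\nu\times J$ standard Gaussian matrix lie within $J^{1/2}+x$ of $\nu^{1/2}$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001). Hence

$$\Gamma_J\preceq\tilde\Gamma\preceq(1+3\eta)\Gamma_J, \tag{A.5}$$

except with probability at most $2\exp(-c_\eta N^{1/2})$. For known covariance, inequality (A.5) is immediate. We now condition on the pilot sample also.

*The number of visits.* For $x>0$, a direct integration gives $E\{(x+a^2Z^2)^{-1}\}=(x+ax^{1/2})^{-1}$. With $Q_S$ formed from $G$, lemma 1 yields

$$E(Q_{S_i})=W^{-1},\qquad W=G+aG^{1/2}. \tag{A.6}$$

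Since $|S|=\operatorname{tr}(GQ_S)$, the expected total number of visits is at most $n'\operatorname{tr}(G^{1/2})/a=N'$. The $|S_i|$ are independent and lie in $[0,J]$. By Bernstein's inequality their sum exceeds $(1-\eta)N$ with probability at most $\exp(-c_\eta N/J)$.

*The information matrix.* Scale the responses and coefficients by $J^{-1/2}$. The matrix of the normal equations is $\hat M=\sum_i\mathbf X_i\mathbf X_i^{\mathrm T}\otimes Q_{S_i}$, with mean $n'\Omega\otimes W^{-1}$. We have $Q_S\preceq G^{-1}\preceq(1+a/\delta)W^{-1}$, and $\mathbf X_i\mathbf X_i^{\mathrm T}\preceq C_X\Omega$ for a constant $C_X$.

The matrix Chernoff inequality (Tropp, 2012) applies to $n'$ independent positive semidefinite $m\times m$ matrices, each with mean $I$ and norm at most $b$. It states that the least eigenvalue of their sum is below $(1-\eta)n'$ with probability at most $m\exp\{-\eta^2n'/(2b)\}$. After normalization we may take $m=dJ$ and $b=C_X(1+a/\delta)$. Moreover $\operatorname{tr}(G^{1/2})\leqslant\operatorname{tr}(\tilde\Gamma^{1/2})+J\delta\leqslant J\delta(1+1/\eta)$, so

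$$\frac{1+a/\delta}{n'}\leqslant\frac1{n'}+\frac{J(1+1/\eta)}{N'}=O(N^{-1/3}).$$

Thus $\hat M\succeq(1-\eta)n'\Omega\otimes W^{-1}$, except with probability at most $dJ\exp(-c_\eta N^{1/3})$.

The loss is at most $4L'^2$, so the three exceptional events contribute at most $N^{-2}$ for large $N$. None of them involves the errors of the main sample.

*The first step.* Outside these events, the raw estimates are unbiased given the patterns and covariates. Their covariance matrix is at most $\hat M^{-1}$, because $\Gamma_J\preceq G$ and $Q_SGQ_S=Q_S$. Write $\|f\|_J^2=J^{-1}\sum_jf(t_j)^2$. The conditional mean of $\|b_r-\beta_r\|_J^2$ is then at most

$$\frac{\omega\operatorname{tr}(W)}{(1-\eta)n'}=\frac\omega{1-\eta}\left[\frac{\operatorname{tr}(G)}{n'}+\frac{\{\operatorname{tr}(G^{1/2})\}^2}{N'}\right]. \tag{A.7}$$

By definition (3.1) and the inequality $\{\operatorname{tr}(\tilde\Gamma^{1/2})\}^2\leqslant J\operatorname{tr}(\tilde\Gamma)$,

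$$\operatorname{tr}(G^{1/2})\leqslant(1+\eta)\operatorname{tr}(\tilde\Gamma^{1/2})+\eta,\qquad\operatorname{tr}(G)\leqslant(1+\eta)\operatorname{tr}(\tilde\Gamma)+\eta. \tag{A.8}$$

*The second step.* Let $f$ be a polynomial of degree below $s$ on a block $\mathcal B$ of $k$ cells. By rescaling and equivalence of norms,

$$\Big|\int_{\mathcal B}f^2-J^{-1}\sum_{t_j\in\mathcal B}f(t_j)^2\Big|\leqslant J^{-1}\int_{\mathcal B}|(f^2)'|\leqslant\frac{C_s}k\int_{\mathcal B}f^2.$$

For a sufficiently large $k_\eta$, the blockwise fit $\mathcal P$ therefore satisfies $\|\mathcal Py\|^2\leqslant(1+\eta)\|\mathcal Py\|_J^2\leqslant(1+\eta)\|y\|_J^2$ for every $y$.

On a block of length $\ell$, the squared Taylor remainder of $\beta_r$ is everywhere at most $\ell^{2s-1}\int_{\mathcal B}(\beta_r^{(s)})^2$. The remainder is thus at most $L(2k_\eta/J)^s$ in both $\|\cdot\|$ and $\|\cdot\|_J$. As $\mathcal P$ reproduces the Taylor polynomials,

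$$\|\mathcal Pb_r-\beta_r\|^2\leqslant(1+\eta)^2\|b_r-\beta_r\|_J^2+C_\eta J^{-2s}.$$

Truncation cannot increase the loss. Combining this bound with expressions (A.5), (A.7) and (A.8) proves the lemma. ∎

### A.2. Proofs

#### A.2.1. *Proof of theorem 1*

The matrix $\Gamma^{1/2}Q_S\Gamma^{1/2}$ is an orthogonal projection of rank $|S|$. Let $x_j$ be orthonormal eigenvectors of $\Gamma$, and put $h_j=\lambda_jx_j^{\mathrm T}M(\xi)x_j$. Then

$$\sum_jh_j=\operatorname{tr}\{\Gamma M(\xi)\}=N(\xi),\qquad h_j\leqslant n(\xi). \tag{A.9}$$

Jensen's inequality for the convex function $y^{-p}$ gives

$$\operatorname{tr}\{V(\xi)^p\}=\sum_jx_j^{\mathrm T}M(\xi)^{-p}x_j\geqslant\sum_j(\lambda_j/h_j)^p. \tag{A.10}$$

By Hölder's inequality,

$$\sum_j\lambda_j^\alpha\leqslant\Big\{\sum_j(\lambda_j/h_j)^p\Big\}^{1/(p+1)}\Big(\sum_jh_j\Big)^{\alpha}.$$

This proves the lower bound in equation (2.2).

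If a subject supplies $k$ linearly independent combinations with coefficient matrix $A$, then $Q_S$ is replaced by $A^{\mathrm T}(A\Gamma A^{\mathrm T})^{-1}A$. Multiplying on both sides by $\Gamma^{1/2}$ again gives a projection of rank $k$, so the same bound holds.

For non-empty $S$ we have $P_u(S)=O(1/u)$ as $u\to\infty$, so the integral in equation (2.3) converges. Lemma 1 and the formula

$$y^{\alpha-1}=\frac{\sin(\pi\alpha)}\pi\int_0^\infty\frac{u^{\alpha-1}}{y+u}\,\mathrm du,\qquad y>0,$$

give $M(\xi)=N\Gamma^{\alpha-1}/\operatorname{tr}(\Gamma^\alpha)$. Hence $N(\xi)=\operatorname{tr}\{\Gamma M(\xi)\}=N$, the matrix $V(\xi)$ is as stated, and the lower bound is attained. ∎

The limiting designs described after the theorem follow from the behaviour of $P_u$. As $u\to0$, it concentrates on the full pattern. As $u\to\infty$, $uP_u(S)$ tends to $\Gamma_{jj}$ if $S=\{j\}$ and to 0 if $|S|\geqslant2$. These two ends of the integral determine the limits of design (2.3) as $\alpha\to0$ and $\alpha\to1$ respectively.

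#### A.2.2. *Proof of theorem 2*

The lower bound follows from expressions (A.9) and (A.10) with $p=1$. As in equation (A.6), the Cauchy design has $V(\xi)=(\Gamma+a\Gamma^{1/2})/n$. Clearly $n(\xi)\leqslant n$, and $N(\xi)=\operatorname{tr}\{\Gamma M(\xi)\}=N$ by the choice of $a$. That choice also implies $a\leqslant n\operatorname{tr}(\Gamma^{1/2})/N$, which gives the second upper bound.

For the first, put $y_j=\lambda_j^{1/2}/a$ and $m_j=h_j/n$. The constraints defining $B$ become $0<m_j\leqslant1$ and $\sum_jm_j\leqslant\sum_jy_j/(1+y_j)$. Therefore

$$\frac{nB}{a^2}\geqslant\sum_j\Big\{\min_{0<m\leqslant1}\Big(\frac{y_j^2}m+m\Big)-\frac{y_j}{1+y_j}\Big\},\qquad\frac{n\operatorname{tr}\{V(\xi)\}}{a^2}=\sum_jy_j(1+y_j).$$

We compare the sums term by term. For $y\leqslant1$ the inner minimum is $2y$, and the ratio of the terms is $(1+2y)/(1+y)^2\geqslant\frac34$. For $y\geqslant1$ the minimum is $y^2+1$, and the ratio is $(y^3+y^2+1)/\{y(1+y)^2\}$. This is at least $0.7$, because

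$$10(y^3+y^2+1)-7y(1+y)^2=(y-\tfrac32)^2(3y+5)+\tfrac54(y-1)\geqslant0.\qquad∎$$

#### A.2.3. *Proof of theorem 3*

Let $\phi_l$ be orthonormal eigenfunctions of $\gamma$. The lower bounds are trivial if $\gamma=0$. Otherwise fix $K$ with $\lambda_K>0$. The functions $\lambda_l^{1/2}\phi_l$, $l\leqslant K$, are orthonormal in $\mathcal H$. By condition (d) and Gram–Schmidt orthogonalization, they can be approximated arbitrarily well in $\mathcal H$ by an $\mathcal H$-orthonormal family with finite $\|\cdot\|_{(s)}$-norms.

Convergence in $\mathcal H$ implies convergence in $L^2$. The $L^2$ Gram matrix of the approximating family is thus arbitrarily close to $\operatorname{diag}(\lambda_1,\ldots,\lambda_K)$. After a rotation that diagonalizes it, we have $L^2$-orthogonal functions $g_l$ that satisfy inequality (A.2), with $\|g_l\|^2$ arbitrarily close to $\lambda_l$.

Both parts of lemma 2 apply, and $D$ does not depend on the budgets. Let the budgets grow, then let the approximation error vanish, and finally let $K$ exhaust the positive eigenvalues. This proves all the lower bounds, including those for $\rho=\infty$.

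For the upper bounds assume that $\rho<\infty$. Mercer's expansion and inequality (A.1) give

$$\operatorname{tr}(\Gamma_J^{1/2})\leqslant\sum_l\lambda_l^{1/2}\|\phi_l\|_J.$$

Since the grid is shifted uniformly, $E\|\phi_l\|_J^2=1$. Minkowski's inequality therefore yields $E[\{\operatorname{tr}(\Gamma_J^{1/2})+\eta\}^2]\leqslant(\rho+\eta)^2$. Also $E\{\operatorname{tr}(\Gamma_J)\}=\sum_l\lambda_l$.

Apply lemma 3 with $J=\lfloor N^{2/3}\rfloor$, so that $J^{-2s}=o(1/N)$. Taking $N=kn$ and then letting $\eta\to0$ proves inequality (5.2). For equation (5.1), take $n=N^2$ instead. This is permitted because at most $N$ of the candidates are recruited.

If $s\geqslant2$, use the pilot version with $J=\lfloor N^{1/3}\rfloor$, for which again $J^{-2s}=o(1/N)$. The constants and thresholds in lemma 3 do not depend on $\gamma$. We may thus let $\eta$ tend to 0 along a sufficiently slow sequence that is the same for all $\gamma$. ∎

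#### A.2.4. *Proof of corollary 1*

Differentiating $\lambda_l\phi_l(t)=\int\gamma(t,t')\phi_l(t')\,\mathrm dt'$ shows that $\phi_l$ has $s$ continuous derivatives when $\lambda_l>0$. So condition (d) holds.

The process $v$ has a mean-square derivative with $E\|v'\|^2<\infty$. For $l\geqslant1$, its $l$th cosine coefficient is $-(\pi l)^{-1}$ times the $l$th sine coefficient of $v'$. Inequality (A.1) in the cosine basis and the Cauchy–Schwarz inequality give

$$\rho\leqslant(E\|v\|^2)^{1/2}+(E\|v'\|^2/6)^{1/2}<\infty.$$

Theorem 3 now applies. ∎

#### A.2.5. *Proof of theorem 4*

We start with equation (5.4). For covariance (4.1),

$$\|g\|_{\mathcal H}^2=\frac{g(0)^2}{\tau^2}+\frac1{2\kappa\tau^2}\int_0^1(g'+\kappa g)^2.$$

The functions

$$g_l(t)=\Big(\frac{2\kappa\tau^2}{\pi^2l^2+\kappa^2}\Big)^{1/2}2^{1/2}\sin(\pi lt),\qquad l=1,\ldots,K,$$

are orthonormal in $\mathcal H$ and orthogonal in $L^2$. In lemma 2 we may take $A=O(K^{s-1})$, so $KD=O(K^{2s})$. Moreover

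$$\sum_l\|g_l\|=(2\kappa)^{1/2}\tau\pi^{-1}\log K+O(1).$$

The choice $K=\lfloor(N/\log N)^{1/(2s)}\rfloor$ gives the lower bound.

The function $1/\sin x-1/x$ is bounded on $(0,\pi/2]$. Inequality (4.2) with $T=J$ and $\Delta=1/J$ therefore gives

$$\operatorname{tr}(\Gamma_J^{1/2})\leqslant(2\kappa)^{1/2}\tau\pi^{-1}\log J+O(1).$$

The matching upper bound follows from lemma 3 with $n=N$ and $J=\lfloor N^{1/(2s)}\rfloor$, on letting $\eta\to0$.

We next bound $R(n,N)$ below by a multiple of each term in expression (5.3).

*The first term.* By stationarity, $\mathcal H$ contains a smooth function of norm 1. Lemma 2(ii) with $K=1$ gives the order $n^{-1}$.

*The second term.* For $H>\frac12$ it is at most $n^{-1}$. For $H=\frac12$ the spectral density dominates that of some covariance of the form (4.1). Then $\iota(g,S)$ is no larger than under that covariance, and the argument above applies.

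For $H<\frac12$, let $g$ be a linear combination of the $\psi_{K,l}$, with Fourier transform $\hat g$. Hölder's inequality gives

$$\|g\|_{\mathcal H}^2\leqslant C\int|\hat g(x)|^2(1+|x|)^{1+2H}\mathrm dx\leqslant C\|g\|^{1-2H}(\|g\|+\|g'\|)^{1+2H}\leqslant CK^{1+2H}\|g\|^2.$$

Hence $g_l=cK^{-H}\psi_{K,l}$ satisfy inequality (A.2) for a small constant $c$. Bound (A.3) with $K\asymp N^{1/(2s+1-2H)}$ gives the order $r_H(N)$.

*The third term.* If $\sigma>0$ then $\iota(g,S)\leqslant\sigma^{-2}\sum_{t\in S}g(t)^2$. Bound (A.3) thus holds with $b=\sigma$, and we take $K\asymp(N/\sigma^2)^{1/(2s+1)}$.

For the upper bound put $H'=\min(H,\frac34)$. The spectral assumption implies that $E[\{v(t)-v(t')\}^2]\leqslant C|t-t'|^{2H'}$. Let $J$ be a power of 2. At level $l$ the discrete Haar basis has $2^l$ vectors. The coefficient of $J^{-1/2}(v(t_j))_j$ on each of them has standard deviation at most $C2^{-l(1/2+H')}$. Inequality (A.1) gives

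$$\operatorname{tr}(\Gamma_J^{1/2})\leqslant C\sum_{l=0}^{\log_2J}2^{l(1/2-H')}+\sigma J^{1/2}.$$

Let $J_0=N^{1/(2s+1-2H)}$ if $H<\frac12$, and $J_0=N^{1/(2s)}$ otherwise. Take $J$ to be the largest power of 2 not exceeding $\min\{J_0,(N/\sigma^2)^{1/(2s+1)}\}$, where the second entry is infinite if $\sigma=0$. Lemma 3 gives the required bound when $N\leqslant n^2$. When $N>n^2$, we use $R(n,N)\leqslant R(n,n^2)=O(1/n)$. ∎

#### A.2.6. *Proof of theorem 5*

We use the nearly orthogonal vectors of DeVore (2007). For a prime $q\geqslant5$, there are $K=q^4$ polynomials of degree at most 3 over the field with $q$ elements. Let $u_{q,1},\ldots,u_{q,K}\in\mathbb R^{q^2}$ be the indicators of their graphs, divided by $q^{1/2}$. These are unit vectors. Distinct polynomials agree at no more than three points, so the pairwise inner products lie in $[0,3/q]$.

Choose one prime from each interval $(2^j,2^{j+1})$, $j\geqslant2$. Summing over these primes, define

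$$v(t)=\sum_qq^{-3/2}\sum_{l=1}^{q^4}\zeta_q^{\mathrm T}u_{q,l}\,\psi_{q^4,l}(t),$$

where the $\zeta_q$ are independent standard Gaussian vectors in $\mathbb R^{q^2}$. The covariance series converges uniformly, so $\gamma$ is continuous.

The term for $q$ is a combination of $q^2$ smooth functions with independent standard Gaussian coefficients. Their squared $L^2$-norms sum to at most $q^{-3}$, so their norms sum to at most $q^{-1/2}$. By inequality (A.1), $0<\rho\leqslant\sum_qq^{-1/2}<\infty$. Finite combinations of these functions are dense in $\mathcal H$, so condition (d) holds. Theorem 3 gives $R(N)\asymp N^{-1}$.

Now consider a balanced scheme with $m$ visits per subject. Pick one of the chosen primes with $q\asymp N^{1/(8s+1)}$, and put $K=q^4$.

If $m>q/6$, at most $6N/q$ subjects are recruited. Lemma 2(ii), applied to one fixed smooth element of $\mathcal H$ with norm 1, bounds the risk below by a multiple of $q/N$.

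If $m\leqslant q/6$, take $g_l=(2q^3)^{-1/2}\psi_{K,l}$. For a set $S$ of $m$ times and coefficients $c_t$, put $c_l'=\sum_{t\in S}c_t\psi_{K,l}(t)$. At most $m$ of the functions $\psi_{K,l}$ are non-zero somewhere on $S$. The Gram matrix of the corresponding $u_{q,l}$ has least eigenvalue at least $1-3m/q\geqslant\frac12$. Hence

$$\operatorname{var}\Big\{\sum_{t\in S}c_tv(t)\Big\}\geqslant q^{-3}\Big|\sum_lc_l'u_{q,l}\Big|^2\geqslant\frac1{2q^3}\sum_lc_l'^2=\sum_l\Big\{\sum_{t\in S}c_tg_l(t)\Big\}^2.$$

So $\iota(g_l,S)\leqslant1$ for every $l$, and $\iota(g_l,S)=0$ for all but at most $m$ indices. The hypothesis of lemma 2(i) holds, and bound (A.3) is of order $q/(N+q^{8s+1})\asymp q/N$.

In both cases the maximum risk is at least a multiple of $q/N\asymp N^{-8s/(8s+1)}$. ∎
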